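\documentclass{article}
\usepackage[round]{natbib}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\law}{law}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\tr}{tr}

\title{Agnostic learning of halfspaces with queries\\ under unknown log-concave marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Label queries allow a learner to choose the points at which it sees labels. Their value for agnostic learning is understood at two extremes. They do not help when the marginal is arbitrary. When the marginal is exactly Gaussian, they reduce the cost of learning a halfspace in $\R^d$ to excess error $\eps$ from $d^{\Theta(\eps^{-2})}$ to $\poly(d)\,2^{\poly(1/\eps)}$.

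We determine their value in the intermediate case of an unknown marginal that is strongly log-concave and log-smooth. The exponent of $d$ turns out to be $\Theta(\eps^{-2/3})$. We give an algorithm with running time $d^{O(\eps^{-2/3})}+2^{\tilde O(\eps^{-2})}$, and a lower bound of $d^{\Omega(\eps^{-2/3})}$ for improper learners that combine label queries with statistical queries. A reduction transfers hardness of Gaussian learning from random examples to arbitrary query learners. If the log-density has bounded derivatives of orders $2$ through $\beta$, the exponent in both bounds becomes $\eps^{-2/(\beta+1)}$.
\end{abstract}

\section{Introduction}

Agnostic learning asks for a classifier that is nearly as accurate as the best member of a given class, with no assumption on the labels. It is computationally demanding even for halfspaces, and two kinds of help are commonly considered. One is to assume that the inputs follow a well-behaved distribution. The other is to let the learner query the label of any point it likes.

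How these two interact is only partly understood. Without a distributional assumption, queries give no additional power \citep{feldman09}. Under the standard Gaussian they give a great deal: \citet{dkktz} learn halfspaces in time $\poly(d)\,2^{\poly(1/\eps)}$, whereas statistical query algorithms without label queries need $d^{\Omega(\eps^{-2})}$ \citep{dkpz}. Their algorithm is built around exact knowledge of the marginal. Distributional assumptions in robust learning more often specify a family, such as the strongly log-concave distributions, and the learner sees the true member only through samples.

In this paper we ask what queries are worth for such a family, and we find that neither extreme gives the right prediction. For smooth strongly log-concave marginals, queries reduce the exponent of $d$ from $\eps^{-2}$ to its cube root, and statistical algorithms can reduce it no further. To our knowledge, this is the first speedup from queries for this family. It is also the first lower bound for improper agnostic learning of halfspaces with queries under log-concave marginals.

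The two bounds have a common explanation. The accuracy of a classifier is determined by the product of the label function and the density. A good halfspace is hard to find when this product oscillates rapidly in a hidden direction. Queries expose oscillations of the first factor but say nothing about the second. A density with bounded curvature can oscillate at frequency $r$ with amplitude $r^{-2}$, which gives a halfspace an advantage of order $r^{-3}$. Detecting that oscillation from samples takes moments of degree $r^2$. Setting $r^{-3}=\eps$ gives the exponent.

\section{Related Work}

We discuss only the work that bears on error $\mathrm{opt}+\eps$ or on queries. With random examples, the standard method is $L_1$ polynomial regression \citep{kkms}. It learns halfspaces in time $d^{O(\eps^{-2})}$ under the Gaussian \citep{dkn} and $d^{\tilde O(\eps^{-2})}$ under well-conditioned strongly log-concave marginals \citep{gkk}. \citet{dkpz} prove a matching statistical query lower bound by the hidden-direction method of \citet{dks}, which we also use. Lattice-based hardness is due to \citet{dkr} and \citet{tiegel}. None of these Gaussian lower bounds allows label queries.

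The work nearest to ours is \citet{dkktz}. We borrow their idea of estimating gradients of a smoothed label function and keeping the directions of large influence. There are three differences.

First, they smooth with the Ornstein--Uhlenbeck operator, which preserves their marginal. We know no operator that preserves ours. We alternate between adding a small amount of noise and reducing the dimension, and each reduction makes more noise affordable.

Second, in the Gaussian case the directions of small influence can be discarded. For us they still matter through the density, and they are the source of the exponent.

Third, their hardness results concern proper learners, and they leave a lower bound for improper learners open. We prove one for marginals whose density is within a factor $1\pm O(\eps^{2/3})$ of the Gaussian. We make no claim about their question for the exact Gaussian.

Also related is testable learning, where the learner must behave soundly on every marginal. \citet{lq} show that queries do not improve on sample-based learning in that model; see also \citet{bun}. Our lower bounds follow the spirit of their reduction and that of \citet{feldman09}: the labels are made uninformative, and the information is placed in the marginal. Doing so with unstructured random labels gives a very rough density. We need random labels that cannot be learned and yet are compatible with log-concavity.

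Finally, a separate line of work allows error larger than $\mathrm{opt}$ by a multiplicative factor, either with queries \citep{dkma} or under log-concave marginals \citep{dkmb}. Those guarantees are not comparable to ours.

\section{Main Results}

We first describe the marginals and the learning task. We then prove a one-dimensional lemma that explains the exponent, and state the three theorems.

\subsection{Setup}

Fix integers $\beta\ge2$ and $\ell\ge1$ and a real $\kappa>1$. Throughout, $c$ and $C$ are positive constants that depend only on $\beta,\kappa,\ell$ and may change from line to line, and $\eps\in(0,1/2)$. Inputs are drawn from a density $\pi\propto e^{-f}$ on $\R^d$ with $f\in C^\beta$.

\begin{assumption}[Curvature]\label{a:curv}
$\kappa^{-1}I\preceq\nabla^2f\preceq\kappa I$ everywhere, and $\|\E_\pi x\|\le1$.
\end{assumption}
\begin{assumption}[Higher derivatives]\label{a:high}
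$|\partial_v^jf|\le\kappa$ for all unit vectors $v$ and all $3\le j\le\beta$.
\end{assumption}

Let $\cD_\beta$ be the family of such densities. It contains the standard Gaussian $\gamma$. Assumption \ref{a:high} is empty for $\beta=2$, so $\cD_2$ is the usual family of strongly log-concave, log-smooth distributions. The condition on the mean can be arranged by centering the data.

\subsubsection{Learning task}

Let $\cH_\ell$ be the class of $\pm1$-valued functions of $\ell$ halfspaces $\sgn(w_i\cdot x-\theta_i)$ with $\|w_i\|=1$. The labels are given by an arbitrary Borel function $y:\R^d\to\{\pm1\}$. A \emph{query learner} receives independent samples from an unknown $\pi\in\cD_\beta$ and may evaluate $y$ anywhere. It cannot evaluate $f$. With probability at least $2/3$ it must output a classifier $\hat h$, of any form, such that
\[
\Pr_\pi[\hat h\ne y]\le\inf_{h\in\cH_\ell}\Pr_\pi[h\ne y]+\eps .
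\]
Equivalently, $\E_\pi[y\hat h]\ge\E_\pi[yh]-2\eps$ for all $h\in\cH_\ell$. Once output, the classifier has no access to $y$. Running times count arithmetic operations.

Our unconditional lower bound holds in a strengthening of the model of \citet{kearns}. A \emph{label-aware statistical query} is a measurable function $q(x;y)\in[-1,1]$ of a point $x$ and of the \emph{entire} label function $y$. The oracle returns $\E_{x\sim\pi}q(x;y)$ up to an additive tolerance. This includes ordinary statistical queries, label queries (take $q=y(x_0)$), and averages of procedures that draw a sample and query labels around it.

\subsection{Characterizing the Bias along a Line}

Fix an even real Schwartz function $K$ whose Fourier transform is supported in $[-1,1]$ and equals $1$ near $0$. Then $\int K=1$, all higher moments of $K$ vanish, and $\|K^{(j)}\|_1\le\|K\|_1$ by Bernstein's inequality. Put $K_r(t)=rK(rt)$. Smoothing a halfspace with $K_r$ changes it by about $1/r$ in $L_1$. The \emph{signed} change along a line is much smaller. Write $x_{\perp v}$ for the projection of $x$ onto $v^\perp$.

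\begin{lemma}[Bias along a line]\label{l:line}
Let $\pi\in\cD_\beta$, $h\in\cH_\ell$ and $\|v\|=1$. The conditional density of $v\cdot x$ given $x_{\perp v}$ is at most $C$. Moreover, the function $D(x)=h(x)-\int K_r(t)h(x+tv)\,dt$ satisfies
\[
\big|\E_\pi[D\mid x_{\perp v}]\big|\le Cr^{-\beta-1}.
\]
\end{lemma}
\begin{proof}
Write the conditional density given $x_{\perp v}=z$ as $\pi_z=e^{-f_z}$. Since $f_z''\le\kappa$,
\[
1=\int\pi_z(s+t)\,dt\ \ge\ \pi_z(s)\int e^{-tf_z'(s)-\kappa t^2/2}dt\ \ge\ c\,\pi_z(s)\,e^{f_z'(s)^2/(2\kappa)} .
\]
The ratio $\pi_z^{(\beta)}/\pi_z$ is a polynomial in $f_z',\dots,f_z^{(\beta)}$ and has absolute value at most $C(1+|f_z'|)^\beta$. Hence $\pi_z$ and $|\pi_z^{(\beta)}|$ are both at most $C$.

On the line, $h$ is almost everywhere a constant plus $\sum_{i\le\ell}c_i\sgn(s-s_i)$ with $|c_i|\le1$. So $D=\sum_ic_iQ(r(s-s_i))$, where $Q=\sgn-K*\sgn$. The function $Q$ is bounded and rapidly decreasing, and $Q'=2\delta_0-2K$. Integration by parts gives $\int t^jQ=\frac2{j+1}\int t^{j+1}K=0$ for every $j\ge0$. We may therefore subtract from $\pi_z$ its Taylor polynomial of degree $\beta-1$ at $s_i$, which gives
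\[
\Big|\int Q(r(s-s_i))\pi_z(s)\,ds\Big|\le C\int|Q(rt)|\,|t|^\beta dt\le Cr^{-\beta-1}.\qedhere
\]
\end{proof}

In particular, every unit projection of $\pi$ has density at most $C$. If $h'$ is obtained from $h\in\cH_\ell$ by moving its thresholds by $t_1,\dots,t_\ell$, it follows that
\begin{equation}\label{e:stab}
\E_\pi|h-h'|\le C\textstyle\sum_i|t_i| .
\end{equation}
Lemma \ref{l:line} is useful only when the labels are nearly constant along $v$, since otherwise they can align with the sign of $D$. Queries will find the exceptional directions.

\subsection{Statement of main results}

\paragraph{An algorithm.} The first result shows that queries turn smoothness of the marginal into speed.

\begin{theorem}\label{t:upper}
There is a query learner for $\cH_\ell$ over $\cD_\beta$ with running time
\[
N=d^{\,O(\eps^{-2/(\beta+1)})}+2^{O(\eps^{-2}\log(1/\eps))}.
\]
It can also be implemented with $N$ label-aware statistical queries of tolerance $1/N$.
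\end{theorem}

Without label queries, smoothness is of no such use. The Gaussian lies in every $\cD_\beta$, so the lower bound $d^{\Omega(\eps^{-2})}$ of \citet{dkpz} applies for every $\beta$.

\paragraph{A matching lower bound.} The exponent of $d$ is optimal, already for a single halfspace.

\begin{theorem}\label{t:lower}
Let $\eps\le c$, $d\ge\eps^{-C}$ and $N=d^{\,c\,\eps^{-2/(\beta+1)}}$. No algorithm that makes at most $N$ label-aware statistical queries of tolerance $1/N$ learns halfspaces over $\cD_\beta$ to excess error $\eps$. This remains true under the promise that $|\pi/\gamma-1|\le C\eps^{\beta/(\beta+1)}$ everywhere.
\end{theorem}

There is no restriction here on the form of the hypothesis or on computation between queries. Also, $\kappa$ may be any constant larger than $1$.

\paragraph{Hardness for arbitrary learners.} For algorithms that see individual samples, we give a reduction from the Gaussian problem without queries.

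\begin{theorem}\label{t:red}
Suppose a query learner for halfspaces over $\cD_\beta$ runs in time $N(d,\eps)$ and describes its hypothesis with at most $N(d,\eps)$ bits. Then, for $d\ge\eps^{-C}$, halfspaces can be agnostically learned under $\gamma$ from random examples alone in time $\poly(d,N(d,c\,\eps^{\beta+1}))$. The output is a randomized classifier with excess error at most $\eps$, with probability at least $0.6$.
\end{theorem}

Thus, if the exponent $\eps^{-2}$ is optimal for Gaussian learning from random examples, then the exponent of Theorem \ref{t:upper} is optimal among all such learners. In addition, a $\poly(d/\eps)$-time query learner would contradict the lattice assumptions of \citet{dkr} and \citet{tiegel}. The condition on $d$ can be met by padding with independent Gaussian coordinates.

\section{Smoothing Machinery for Unknown Marginals}

This section develops one tool for the upper bound and one for the lower bounds. We start with three properties of the family, which are proved in Appendix \ref{app:facts}.

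\begin{lemma}\label{l:facts}
Let $x\sim\pi\in\cD_\beta$.
\begin{enumerate}
\item[(a)] If $\|v\|\le1$ then $\E e^{tv\cdot x}\le e^{|t|+\kappa t^2/2}$. Consequently $\E|v\cdot x|^j\le(Cj)^{j/2}$.
\item[(b)] For every function $u$ and vector $a$, we have $\E|u(x+a)|\le e^{\kappa\|a\|^2/2}(\E u(x)^2)^{1/2}$.
\item[(c)] If $\xi$ is an independent standard Gaussian on a subspace $W$, then $\|\law(x+\sigma\xi)-\pi\|_1\le\kappa\sigma^2\sqrt{\dim W}$.
\end{enumerate}
\end{lemma}

\subsection{Finding the directions in which the labels vary}

The square root in part (c) is what makes dimension reduction possible. We can afford noise of variance about $1/\sqrt d$, and after smoothing at that scale only about $\sqrt d$ directions can be influential. We then repeat inside their span.

\begin{lemma}[Dimension reduction]\label{l:reduce}
Let $\zeta\in(0,1/2)$. Given samples from $\pi\in\cD_\beta$ and query access to $\rho:\R^d\to[-1,1]$, one can compute in time $\poly(d/\zeta)\log(2/\delta)$ a subspace $V$ for which the following holds with probability $1-\delta$. We have $\dim V\le\zeta^{-C}d^{\,\zeta^2}$, and there is a centered Gaussian vector $\Xi$, independent of $x\sim\pi$, such that:
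\begin{enumerate}
\item[(i)] $\|\law(x+\Xi)-\pi\|_1\le\zeta$, and $\E|w\cdot\Xi|\le\zeta$ for every unit vector $w$;
\item[(ii)] the function $\bar\rho(x)=\E_\Xi\,\rho(x+\Xi)$ satisfies $\E_\pi\big|\bar\rho-\E_\pi[\bar\rho\mid x_{\perp v}]\big|\le\zeta$ for every unit vector $v\perp V$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $J=\lceil\log_2\zeta^{-2}\rceil$ and $\alpha=\zeta^{C_0}$, where the constant $C_0$ is chosen last. Start from $V_0=\R^d$ and $\rho_0=\rho$, and write $d_j=\max(1,\dim V_j)$. For $j=1,\dots,J$, let $\xi_j$ be a fresh standard Gaussian on $V_{j-1}$, and set
\[
\sigma_j^2=\frac{\alpha^2}{\kappa\sqrt{d_{j-1}}},\qquad
\rho_j(x)=\E\,\rho_{j-1}(x+\sigma_j\xi_j),\qquad
M_j=\E_\pi\big[\nabla_j\rho_j\,\nabla_j\rho_j^\top\big].
\]
Here $\nabla_j$ is the gradient along $V_{j-1}$. It is given by
\[
\nabla_j\rho_j(x)=\sigma_j^{-1}\,\E\Big[\rho\Big(x+\sum_{i\le j}\sigma_i\xi_i\Big)\xi_j\Big],
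\]
so its norm is at most $1/\sigma_j$. One sample and two queries give an unbiased estimate of $M_j$ with mean squared Frobenius norm at most $d^2/\sigma_j^4$. By entrywise median of means we obtain, within the stated time, a symmetric operator $\hat M_j$ on $V_{j-1}$ with $\|\hat M_j-M_j\|_{\rm op}\le\alpha^2$. Let $V_j$ be the span of its eigenvectors with eigenvalue at least $2\alpha^2$. We output $V=V_J$ and take $\Xi=\sum_j\sigma_j\xi_j$.

\emph{Dimension.} Every unit $v\in V_j$ has $v^\top M_jv\ge\alpha^2$, and $\tr M_j\le\sigma_j^{-2}$. Hence $d_j\le A\sqrt{d_{j-1}}$ with $A=\kappa\alpha^{-4}$. By induction $d_J\le A^2d^{\,2^{-J}}$, as required.

\emph{Property (i).} Convolution does not increase $L_1$ distance. By Lemma \ref{l:facts}(c) and the triangle inequality, every sum $\Xi'$ of some of the $\sigma_j\xi_j$ satisfies
\begin{equation}\label{e:tv}
\|\law(x+\Xi')-\pi\|_1\le J\alpha^2 .
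\end{equation}
Also $\E(w\cdot\Xi)^2\le J\alpha^2$. This gives (i) when $C_0$ is large.

\emph{Property (ii).} By Lemma \ref{l:facts}(a), we can choose $L=C\sqrt{\log(1/\zeta)}$ so that $\Pr[|v\cdot x|>L/2]\le\zeta/8$ for all unit $v$. Put $\Gamma=e^{\kappa L^2/2}\le\zeta^{-C}$.

Take $a\perp V$ with $\|a\|\le L$, and decompose it orthogonally as $a=\sum_ja_j$ with $a_j\in V_{j-1}\cap V_j^\perp$. Then $a_j^\top M_ja_j\le3\alpha^2L^2$, and Lemma \ref{l:facts}(b) gives
\[
\E|\rho_j(x+a_j)-\rho_j(x)|\le\int_0^1\E|a_j\cdot\nabla_j\rho_j(x+ta_j)|\,dt\le2\Gamma L\alpha .
\]
Let $u_j(x)=|\bar\rho(x+a_j)-\bar\rho(x)|\in[0,2]$. Since $\bar\rho$ is obtained from $\rho_j$ by averaging over the later noises, \eqref{e:tv} implies $\E u_j\le2\Gamma L\alpha+2J\alpha^2$. All partial sums of the $a_j$ have norm at most $L$. Telescoping and using Lemma \ref{l:facts}(b) again,
\begin{equation}\label{e:shift}
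\E|\bar\rho(x+a)-\bar\rho(x)|\le\sum_j\E\,u_j(x+a_1+\dots+a_{j-1})\le\Gamma\sum_j(2\E u_j)^{1/2}\le\zeta^{-C}\sqrt\alpha ,
\end{equation}
where $C$ does not depend on $C_0$.

Now fix a unit $v\perp V$, and let $x'$ be an independent copy of $x$ conditionally on $x_{\perp v}$. By Lemma \ref{l:line}, the density of $v\cdot(x'-x)$ given $x$ is at most $C$. Therefore
\[
\E\big|\bar\rho-\E[\bar\rho\mid x_{\perp v}]\big|\le\E|\bar\rho(x)-\bar\rho(x')|
\le C\int_{-L}^L\E|\bar\rho(x+tv)-\bar\rho(x)|\,dt+\frac\zeta2 .
\]
By \eqref{e:shift}, this is at most $\zeta$ when $C_0$ is large.
\end{proof}

\subsection{Hiding a function in the marginal}

For the lower bounds we need labels that are hard to predict but agree in sign with a smooth function. A random polynomial of degree $m$ has both properties. It has $d^{\Omega(m)}$ effective degrees of freedom, while its gradient typically has norm only $\sqrt m$. Let $\omega=d^{-1/20}$ and $c_0=\E_{z\sim N(0,1)}|\tanh z|$.

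\begin{lemma}[Smooth random labels]\label{l:mask}
Let $d\ge C$ and $5\le m\le d^{\,c}$. Let $T\in(\R^d)^{\otimes m}$ have independent standard Gaussian entries. There are functions $y:\R^d\to\{\pm1\}$ and $\varphi:\R^d\to[-1,1]$, computable from $T$ in time $d^{O(m)}$, and an event $\cE$ of probability at least $0.99$, with the following properties.
\begin{enumerate}
\item[(a)] On $\cE$, $\varphi$ is smooth and $|\partial_v^j\varphi|\le Cm^{j/2}$ everywhere, for all unit $v$ and all $j\le\beta$.
\item[(b)] Call $b:\R^d\to[-1,1]$ \emph{typical} if $|\E_\gamma[yb]|\le C\omega$ and $|\E_\gamma[y\varphi b]-c_0\E_\gamma b|\le C\omega$. For each fixed $b$, the probability that $\cE$ holds and $b$ is not typical is at most $\exp(-d^{\,m/5})$.
\end{enumerate}
\end{lemma}

The proof is in Appendix \ref{app:mask}. For $t\in(0,1)$, define $U_tG_0(x)=\E_{\xi\sim\gamma}G_0(\sqrt{1-t^2}\,x+t\xi)$. We will use the standard bound
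\begin{equation}\label{e:flip}
\Pr_{x,\xi\sim\gamma}\big[h(x)\ne h(\sqrt{1-t^2}\,x+t\xi)\big]\le t/2\qquad\text{for every halfspace }h .
\end{equation}
Indeed, $h$ changes sign at most twice along the ellipse $x\cos\vartheta+\xi\sin\vartheta$. The law of this curve is invariant under shifts of $\vartheta$, and the arc $[0,\arcsin t]$ is at most a $t/4$ fraction of a full turn.

\begin{lemma}[Hard marginals]\label{l:hide}
Suppose $\cE$ holds and $m\le t^{-2}$. Let $G=U_tG_0$ with $|G_0|\le1$, let $\lambda=c\,t^\beta\le1/2$ for a small enough $c$, and define
\[
\pi_G=\gamma\,(1+\lambda\varphi G)/Z,\qquad Z=1+\lambda\E_\gamma[\varphi G]\in[1/2,2].
\]
Then $\pi_G\in\cD_\beta$. If $h$ and $Gh$ are typical, then
\begin{equation}\label{e:transfer}
\big|Z\,\E_{\pi_G}[yh]-\lambda c_0\,\E_\gamma[Gh]\big|\le C\omega .
\end{equation}
\end{lemma}
\begin{proof}
Differentiating the Gaussian kernel gives $|\partial_v^jG|\le\sqrt{j!}\,t^{-j}$. Together with Lemma \ref{l:mask}(a), this yields $|\partial_v^j(\lambda\varphi G)|\le C\lambda t^{-j}\le C\lambda t^{-\beta}$ for $j\le\beta$. If $c$ is small, all directional derivatives of $\log(1+\lambda\varphi G)$ of orders $1$ through $\beta$ are therefore at most $1-1/\kappa$ in absolute value. So $f=\|x\|^2/2-\log(1+\lambda\varphi G)$ meets the derivative bounds in both assumptions. The mean satisfies $|\E_{\pi_G}v\cdot x|\le\lambda/Z\le1$ for unit $v$. Finally, $Z\E_{\pi_G}[yh]=\E_\gamma[yh]+\lambda\E_\gamma[y\varphi Gh]$, which gives \eqref{e:transfer}.
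\end{proof}

The labels $y$ do not depend on $G$, so label queries reveal nothing about it. Nevertheless, by \eqref{e:transfer}, predicting $y$ under $\pi_G$ amounts to correlating with $G$ under $\gamma$.

\section{Proofs of Main Results}

We first prove the upper bound, and then derive both lower bounds from Lemma \ref{l:hide}.

\subsection{Proof of Theorem \ref{t:upper}}

The plan is to use polynomials of high degree inside $V$ and of low degree elsewhere. Expectations in this subsection are under $\pi$. Set
\[
r=C_1\eps^{-1/(\beta+1)},\qquad R=C_1/\eps,\qquad k=\lceil C_2r^2\rceil,\qquad n=\lceil C_2R^2\rceil,\qquad\zeta=\eps/C_1,
\]
where $C_1$ and then $C_2$ are large constants. Given $V$ with an orthonormal basis, let $\cF_V$ consist of all products of a monomial of degree less than $n$ in the $V$-coordinates of $x$ and a monomial of degree less than $k$ in $x_1,\dots,x_d$. Put
\[
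B=d^{\,Ck}\,2^{C\eps^{-2}\log(1/\eps)} .
\]
For $V$ as in Lemma \ref{l:reduce}, we have $|\cF_V|\le(1+\dim V)^n(1+d)^k\le B$, because $n\zeta^2\le C$. H\"older's inequality and Lemma \ref{l:facts}(a) give $\E\mu^2\le B$ for every $\mu\in\cF_V$.

The next lemma combines our tools with mollification followed by Taylor expansion, as in \citet{dkn}.

\begin{lemma}\label{l:weak}
If $V$ satisfies the conclusions of Lemma \ref{l:reduce} for $\rho$, then every $h\in\cH_\ell$ satisfies
\[
|\E[\rho h]|\le\frac\eps4+B\max_{\mu\in\cF_V}|\E[\rho\mu]| .
\]
\end{lemma}
\begin{proof}
Let $w_i$ be the normals of $h$. Choose an orthonormal basis $(v_j)$, of size at most $\ell$, for the span of their projections onto $V^\perp$. Put $u_i=(\Pi_Vw_i)\cdot x$ and $s_j=v_j\cdot x$. Substituting $w_i\cdot x=u_i+\sum_j(w_i\cdot v_j)s_j$ into the definition of $h$ writes it as $H_0(u,s)$. Translating the arguments of $H_0$ only moves the thresholds. Let $H_1$ be $H_0$ convolved with $K_r$ in each $s_j$, and let $H_2$ be $H_1$ convolved with $K_R$ in each $u_i$.

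\emph{From $H_0$ to $H_1$.} Convolve one variable at a time. This writes $H_0-H_1$ as a signed mixture, of total mass at most $C$, of functions $D$ as in Lemma \ref{l:line}, each with a direction $v\perp V$. Each $D$ is bounded by $C$. Property (i) and \eqref{e:stab} give
\[
|\E[\bar\rho D]-\E[\rho D]|\le\E|D(x+\Xi)-D(x)|+C\|\law(x+\Xi)-\pi\|_1\le C\zeta .
\]
Property (ii) and Lemma \ref{l:line} give
\[
|\E[\bar\rho D]|\le C\zeta+\Big|\E\Big[\E[\bar\rho\mid x_{\perp v}]\;\E[D\mid x_{\perp v}]\Big]\Big|\le C\zeta+Cr^{-\beta-1}.
\]
Hence $|\E[\rho(H_0-H_1)]|\le C\eps/C_1$.

\emph{From $H_1$ to $H_2$.} By \eqref{e:stab}, $\E|H_1-H_2|\le C\int|tK_R(t)|\,dt\le C\eps/C_1$. We choose $C_1$ so that these two errors sum to at most $\eps/8$.

\emph{From $H_2$ to a polynomial.} For all multi-indices $a,b$ we have $|\partial_u^a\partial_s^bH_2|\le CR^{|a|}r^{|b|}$. Expand $H_2$ at $s=0$ through degree $k-1$. Then expand each coefficient at $u=0$ through degree $n-1$. The resulting polynomial $P$ satisfies
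\[
|H_2-P|\le C\,\frac{(r\|s\|_1)^k}{k!}+C\,\frac{(R\|u\|_1)^n}{n!}\,e^{r\|s\|_1}.
\]
By Lemma \ref{l:facts}(a) and Cauchy--Schwarz,
\[
\E|H_2-P|\le C\big(Cr/\sqrt k\big)^k+C\big(CR/\sqrt n\big)^ne^{Cr^2}.
\]
Since $r\le R$, this is at most $C2^{-k}\le\eps/8$ when $C_2$ is large.

The coefficients of $P$ in $(u,s)$ have absolute sum at most $Ce^{\ell(R+r)}$. Each $u_i$ is a combination of $V$-coordinates with absolute coefficient sum at most $\sqrt{\dim V}$. For each $s_j$, written in standard coordinates, that sum is at most $\sqrt d$. So $P$ is a combination of elements of $\cF_V$ with absolute coefficient sum at most $B$, and the lemma follows.
\end{proof}

The polynomial $P$ need not be $\eps$-close to $h$ in $L_1$. It only has nearly the same correlation with $\rho$. We therefore use boosting, in the manner of \citet{kk} and \citet{feldman10}, and recompute $V$ for each residual. Let $\clip$ denote truncation to $[-1,1]$.

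\begin{proof}[Proof of Theorem \ref{t:upper}]
Let $\tau=\eps/(4B)$. We maintain a function $p:\R^d\to[-1,1]$, initially $0$, and repeat the following steps.
\begin{enumerate}
\item Apply Lemma \ref{l:reduce} to $\rho=(y-p)/2$ to obtain $V$. A query to $\rho$ costs one label query and one evaluation of $p$.
\item Estimate $\E[\rho\mu]$ to within $\tau/4$ for every $\mu\in\cF_V\cup\{\sgn p\}$.
\item If all estimates have absolute value at most $3\tau/4$, output $\sgn p$. Otherwise take a violating $\mu$, negate it if needed so that its estimate is positive, and replace $p$ by $\clip(p+\tau\mu/B)$.
\end{enumerate}
In an update we have $\E[\rho\mu]\ge\tau/2$ and $\E\mu^2\le B$. Clipping cannot increase the distance to $y$, so $\E(y-p)^2$ decreases by at least $4(\tau/B)(\tau/2)-\tau^2/B=\tau^2/B$. It starts at $1$, so there are at most $B/\tau^2$ updates.

At termination all the correlations in step 2 are at most $\tau$ in absolute value. Lemma \ref{l:weak} then gives $|\E[\rho h]|\le\eps/2$ for all $h\in\cH_\ell$. Consequently,
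\[
\E[y\sgn p]=\E|p|+2\E[\rho\sgn p]\ \ge\ \E[ph]-\eps\ =\ \E[yh]-2\E[\rho h]-\eps\ \ge\ \E[yh]-2\eps .
\]

Each estimate uses median of means on fresh samples, with failure probability $1/\poly(B)$. The total time, including evaluations of $p$, is $\poly(B)$. This has the stated form because $ab\le a^2+b^2$.

Finally, the algorithm uses $\pi$ and $y$ only to estimate the entries of the $M_j$ and the numbers $\E[\rho\mu]$. These are means of functions of $(x;y)$ with second moment $\poly(B)$, and they are needed to accuracy $1/\poly(B)$. Truncating at a level $\poly(B)$ and rescaling turns them into label-aware statistical queries.
\end{proof}

\subsection{Proof of Theorem \ref{t:lower}}

We use the following approximation bound from \citet{dkpz}, who derive it from a theorem of Ganzburg. There is an absolute constant $c_1\in(0,1]$ such that $\E_{z\sim N(0,1)}|\sgn z-P(z)|\ge c_1/\sqrt k$ for every polynomial $P$ of degree less than $k$. By $L_1$--$L_\infty$ duality, there is then a function $g_0:\R\to[-1,1]$ that is orthogonal to these polynomials and has $\E[g_0(z)\sgn z]\ge c_1/\sqrt k$.

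\begin{proof}[Proof of Theorem \ref{t:lower}]
Let $k=\lfloor c_2\eps^{-2/(\beta+1)}\rfloor$ for a small constant $c_2$. The hypotheses ensure $5\le k\le d^{\,c}$. It suffices to rule out $N=\lfloor d^{\,k/16}\rfloor$ queries of tolerance $1/N$.

\emph{The instances.} Put $t=c_1/(2\sqrt k)$ and $g=U_tg_0$. The operator $U_t$ is diagonal in the Hermite basis, so $g$ is also orthogonal to polynomials of degree less than $k$. By \eqref{e:flip}, $\E[g(z)\sgn z]\ge c_1/\sqrt k-t=t$. Draw $T$ as in Lemma \ref{l:mask} with $m=k$, and independently draw a uniform unit vector $w$. Let $G_w(x)=g(w\cdot x)$. The instance has labels $y$ and marginal $\pi=\pi_{G_w}$. On $\cE$, Lemma \ref{l:hide} gives $\pi\in\cD_\beta$. Moreover $|\pi/\gamma-1|\le4\lambda\le C\eps^{\beta/(\beta+1)}$.

A fixed function rarely correlates with $G_w$. In $L_2(\gamma)$ we have $|\langle G_w,G_{w'}\rangle|=|\sum_{j\ge k}\hat g_j^2(w\cdot w')^j|\le|w\cdot w'|^k$, where $\hat g_j$ are the normalized Hermite coefficients. So the operator $\E_w[G_w\otimes G_w]$ has squared Hilbert--Schmidt norm at most $\E(w\cdot w')^{2k}\le(2k/d)^k\le d^{-k/2}$. For every fixed $b$ with $|b|\le1$, it follows that
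\begin{equation}\label{e:hidden}
\E_w\langle b,G_w\rangle^2\le d^{-k/4}.
\end{equation}

\emph{A reference run.} Fix the learner's random coins. Answer each query $q$ with $\E_\gamma q(x;y)$, rounded to the nearest multiple of $1/N$. The resulting queries $q_1,\dots,q_N$ and hypothesis $\hat h$ depend on $T$ but not on $w$. There are at most $(2N+1)^N$ possible transcripts, so $\hat h$ belongs to a list of that size which does not depend on $T$. Since $N\log(2N+1)\le d^{\,k/5}/2$, a union bound in Lemma \ref{l:mask}(b) applies. With probability at least $0.98$, the event $\cE$ holds and the functions $\hat h$, $h_w=\sgn(w\cdot x)$ and $G_wh_w$ are all typical.

Next, condition on $T$ and apply \eqref{e:hidden} and Markov's inequality to the $N+2$ functions $\varphi$, $\varphi q_i$ and $y\varphi\hat h$. All their inner products with $G_w$ are at most $1/(4N)$ in absolute value, except with probability $16N^2(N+2)d^{-k/4}\le0.01$. In that case
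\[
|\E_\pi q_i-\E_\gamma q_i|=\frac\lambda Z\,\big|\langle\varphi q_i,G_w\rangle-\langle\varphi,G_w\rangle\,\E_\gamma q_i\big|\le\frac1{2N}.
\]
Hence all the reference answers are valid for $\pi$.

\emph{The error.} On these events, the definition of $\pi$ and \eqref{e:transfer} give
\[
\E_\pi[y\hat h]\le C\omega+1/N,\qquad
\E_\pi[yh_w]\ge\tfrac12\lambda c_0t-C\omega\ge c\,k^{-(\beta+1)/2}-C\omega .
\]
Choose $c_2$ so that $c\,k^{-(\beta+1)/2}\ge5\eps$. Since $d\ge\eps^{-C}$, the remaining terms total at most $\eps$. The excess error of $\hat h$ is then at least $2\eps$.

This happens with probability at least $0.97$ over $(T,w)$, for every value of the coins. So there is a fixed pair $(T,w)$ in $\cE$ for which it happens with probability at least $0.97$ over the coins. On that instance the learner fails against the oracle that gives the reference answer whenever it is valid, and the exact answer otherwise.
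\end{proof}

\subsection{Proof of Theorem \ref{t:red}}

Here the hidden function is the smoothed regression function of the Gaussian problem. We do not know it, but labeled examples suffice to sample from the corresponding marginal.

\begin{proof}[Proof of Theorem \ref{t:red}]
We are given examples $(x,Y)$ with $x\sim\gamma$ and $Y\in\{\pm1\}$. Put $t=\eps/2$, $\eps'=c\,\eps^{\beta+1}$ and $N=N(d,\eps')$. Let $m\ge5$ be minimal with $d^{\,m/5}\ge N+10$, so that $d^{\,m}\le\poly(d,N)$. If $m>t^{-2}$, then $N\ge d^{\,\Omega(\eps^{-2})}$, and $L_1$ polynomial regression \citep{kkms,dkn} already runs in time $\poly(N)$. Otherwise, draw $T$ as in Lemma \ref{l:mask}.

For each example, draw $\xi\sim\gamma$ and set $x'=\sqrt{1-t^2}\,x+t\xi$. Then $x'\sim\gamma$ and $\E[Y\mid x']=G(x')$, where $G=U_tG_0$ and $G_0(x)=\E[Y\mid x]$. Keep $x'$ with probability $(1+\lambda\varphi(x')Y)/2\ge1/4$. The retained points are independent samples from $\pi_G$, which lies in $\cD_\beta$ on $\cE$. Run the query learner on them with accuracy $\eps'$, and answer its queries with $y$. This takes time $\poly(d,N)$ and returns a hypothesis $\hat h$.

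Fix a halfspace $h^*$ whose correlation with $Y$ is within $\eps/2$ of the supremum. Consider the functions $h$ and $Gh$, where $h$ is $h^*$ or has a description of at most $N$ bits. There are at most $2^{N+3}$ of them, and the list does not depend on $T$. By Lemma \ref{l:mask}, with probability at least $0.98$ the event $\cE$ holds and they are all typical. Thus, with probability at least $0.6$, this happens and the learner succeeds. In that case \eqref{e:transfer} gives
\[
\lambda c_0\,\E_\gamma[G(h^*-\hat h)]\le4\eps'+C\omega\le\lambda c_0\,\eps .
\]
We output the randomized classifier $x\mapsto\hat h(\sqrt{1-t^2}\,x+t\xi)$. By \eqref{e:flip}, its correlation with $Y$ is
\[
\E_\gamma[G\hat h]\ \ge\ \E[Yh^*(x')]-\eps\ \ge\ \E[Yh^*(x)]-\tfrac32\eps .
\]
This is within $2\eps$ of the best halfspace correlation, so the excess error is at most $\eps$.
\end{proof}

\section{Conclusion}

We studied agnostic learning of halfspaces with label queries when the marginal is smooth, strongly log-concave and unknown. The exponent of the dimension is $\Theta(\eps^{-2/(\beta+1)})$. The lower bound is unconditional for statistical algorithms. For general algorithms it rests on the hardness of Gaussian learning from random examples.

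Several questions remain. Can the additive term $2^{\tilde O(\eps^{-2})}$ be reduced, so that the bounds also match when $d$ is polynomial in $1/\eps$? What is the exponent for log-concave marginals with no smoothness, such as uniform distributions on convex bodies? Can a proper learner attain the exponent of Theorem \ref{t:upper}?

\begin{thebibliography}{99}
\bibitem[Bakry et~al.(2014)]{bgl} D.~Bakry, I.~Gentil, and M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem[Bun et~al.(2026)]{bun} M.~Bun, R.~Desai, and R.~Ferreira Pinto~Jr. Testing distributions against bounded distinguishers. arXiv:2607.15645, 2026.
\bibitem[Diakonikolas et~al.(2010)]{dkn} I.~Diakonikolas, D.~Kane, and J.~Nelson. Bounded independence fools degree-2 threshold functions. In \emph{FOCS}, 2010.
\bibitem[Diakonikolas et~al.(2017)]{dks} I.~Diakonikolas, D.~Kane, and A.~Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In \emph{FOCS}, 2017.
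\bibitem[Diakonikolas et~al.(2021)]{dkpz} I.~Diakonikolas, D.~Kane, T.~Pittas, and N.~Zarifis. The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model. In \emph{COLT}, 2021.
\bibitem[Diakonikolas et~al.(2023)]{dkr} I.~Diakonikolas, D.~Kane, and L.~Ren. Near-optimal cryptographic hardness of agnostically learning halfspaces and ReLU regression under Gaussian marginals. In \emph{ICML}, 2023.
\bibitem[Diakonikolas et~al.(2024)]{dkktz} I.~Diakonikolas, D.~Kane, V.~Kontonis, C.~Tzamos, and N.~Zarifis. Agnostically learning multi-index models with queries. In \emph{FOCS}, 2024. arXiv:2312.16616.
\bibitem[Diakonikolas et~al.(2026a)]{dkma} I.~Diakonikolas, D.~Kane, and M.~Ma. Robust regression of general ReLUs with queries. arXiv:2606.11130, 2026.
\bibitem[Diakonikolas et~al.(2026b)]{dkmb} I.~Diakonikolas, D.~Kane, and M.~Ma. Robust learning of multi-index models under logconcave distributions via weak partial learners. arXiv:2610.41961, 2026.
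\bibitem[Feldman(2009)]{feldman09} V.~Feldman. On the power of membership queries in agnostic learning. \emph{JMLR}, 10, 2009.
\bibitem[Feldman(2010)]{feldman10} V.~Feldman. Distribution-specific agnostic boosting. In \emph{ICS}, 2010.
\bibitem[Gollakota et~al.(2023)]{gkk} A.~Gollakota, A.~Klivans, and P.~Kothari. A moment-matching approach to testable learning and a new characterization of Rademacher complexity. In \emph{STOC}, 2023.
\bibitem[Kalai and Kanade(2009)]{kk} A.~Kalai and V.~Kanade. Potential-based agnostic boosting. In \emph{NeurIPS}, 2009.
\bibitem[Kalai et~al.(2008)]{kkms} A.~Kalai, A.~Klivans, Y.~Mansour, and R.~Servedio. Agnostically learning halfspaces. \emph{SIAM Journal on Computing}, 37(6), 2008.
\bibitem[Kearns(1998)]{kearns} M.~Kearns. Efficient noise-tolerant learning from statistical queries. \emph{Journal of the ACM}, 45(6), 1998.
\bibitem[Lange and Qiao(2026)]{lq} J.~Lange and M.~Qiao. Limitations of membership queries in testable learning. In \emph{ITCS}, 2026.
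\bibitem[Tiegel(2023)]{tiegel} S.~Tiegel. Hardness of agnostically learning halfspaces from worst-case lattice problems. In \emph{COLT}, 2023.
\end{thebibliography}

\appendix
\section{Omitted proofs}

\subsection{Proof of Lemma \ref{l:facts} (properties of the marginals)}\label{app:facts}

(a) The Bakry--\'Emery criterion and Herbst's argument \citep[Chapter 5]{bgl} give $\E e^{t\,v\cdot(x-\E x)}\le e^{\kappa t^2/2}$ whenever $\nabla^2f\succeq\kappa^{-1}I$ and $\|v\|\le1$. Combine this with $\|\E x\|\le1$.

(b) The upper bound on the Hessian gives $f(x)+f(x-2a)-2f(x-a)\le\kappa\|a\|^2$. Hence $\pi(x-a)^2/\pi(x)\le e^{\kappa\|a\|^2}\pi(x-2a)$. Now apply Cauchy--Schwarz to $\int|u(x)|\,\pi(x-a)\,dx$.

(c) Let $\Delta_W$ be the Laplacian along $W$. By the heat equation and $L_1$ contraction, the distance is at most $\frac{\sigma^2}2\|\Delta_W\pi\|_1$. The adjoint of $\partial_i$ in $L_2(\pi)$ is $\partial_i^*=-\partial_i+\partial_if$, and $\partial_j\partial_i^*-\partial_i^*\partial_j=\partial_{ij}f$. For a smooth vector field $A$ with bounded Jacobian, integration by parts therefore gives
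\[
\E\Big(\sum_i\partial_i^*A_i\Big)^2=\E\sum_{i,j}\partial_iA_j\,\partial_jA_i+\E\big[A^\top\nabla^2f\,A\big].
\]
By mollification, this also holds for $C^1$ fields with bounded Jacobian. Take $A=\Pi_W\nabla f$, for which $\sum_i\partial_i^*A_i=\Delta_W\pi/\pi$. The first term on the right is at most $\kappa^2\dim W$. The second is at most $\kappa\,\E\|A\|^2=\kappa\,\E\Delta_Wf\le\kappa^2\dim W$. Thus $\|\Delta_W\pi\|_1\le\kappa\sqrt{2\dim W}$. \qed

\subsection{Proof of Lemma \ref{l:mask} (smooth random labels)}\label{app:mask}

Fix a smooth $\chi:\R\to[0,1]$ that equals $1$ on $(-\infty,2]$ and $0$ on $[3,\infty)$. With $\nu=\|x\|^2/d$, define
\[
F(x)=d^{-m/2}\langle T,x^{\otimes m}\rangle,\qquad y=\sgn F,\qquad
\varphi=\tanh(F)\;\chi\big(m(\nu-1)\big)\;\chi\big(\|\nabla F\|^2/m\big).
\]

\paragraph{The event $\cE$.} Let $\|T\|$ be the supremum of $\langle T,u_1\otimes\dots\otimes u_m\rangle$ over unit vectors $u_i$. It is at most twice the maximum over a $1/(2m)$-net in each factor, and such a net has at most $(1+4m)^d$ points. A union bound gives $\|T\|\le Cm\sqrt d$ with probability at least $0.995$.

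Call $x$ \emph{exceptional} if $|F(x)|\le\omega$ or if one of the two cutoff factors differs from $1$. By Chebyshev's inequality, the shell $|\nu-1|\le d^{-1/4}$ has $\gamma$-measure at least $1-2d^{-1/2}$. On this shell, $\nu^m=1+O(\omega)$ and the first cutoff equals $1$. The Gaussian process $F$ has covariance $(x\cdot x'/d)^m$. For fixed $x$, therefore, $F(x)\sim N(0,\nu^m)$, and $\|\nabla F(x)\|^2/m$ has the law of
\[
\nu^{m-1}\big(mz_1^2+z_2^2+\dots+z_d^2\big)/d,\qquad z\sim\gamma .
\]
On the shell, this exceeds $2$ with probability $O(1/d)$. So the exceptional set has expected $\gamma$-measure $O(\omega)$, and its measure is at most $C\omega$ with probability at least $0.995$. Let $\cE$ be the event that this bound and the bound on $\|T\|$ both hold.

\paragraph{Part (a).} It suffices to consider points with $\nu\le1+3/m$ and $\|\nabla F\|^2\le3m$, since $\varphi$ vanishes near all other points. There, the $j$-th derivative of $F$ has multilinear norm at most
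\[
m^j\,\|T\|\,\|x\|^{m-j}d^{-m/2}\le Cm^{j+1}d^{(1-j)/2}
\]
for $j\le m$, and it vanishes for $j>m$. Consequently, the following directional derivatives are all at most $Cm^C/\sqrt d\le1$:
\begin{itemize}
\item those of $F$ of orders $2$ through $\beta$;
\item those of $\|\nabla F\|^2/m$ of orders $1$ through $\beta$, since each term contains a derivative of $F$ of order at least $2$;
\item those of $m(\nu-1)$ of orders $1$ through $\beta$.
\end{itemize}
The only remaining derivative is $\partial_vF$, and $|\partial_vF|\le\sqrt{3m}$. The product and chain rules now give $|\partial_v^j\varphi|\le Cm^{j/2}$.

\paragraph{Part (b).} We have $\E_\gamma F^2=\langle T,\Sigma T\rangle$, where $\Sigma=d^{-m}\E_\gamma[x^{\otimes m}(x^{\otimes m})^\top]$. For independent $x,x'\sim\gamma$,
\[
\|\Sigma\|_{\rm op}^2\le\|\Sigma\|_{\rm F}^2=\E(x\cdot x'/d)^{2m}=(2m-1)!!\;\frac{\E\|x\|^{2m}}{d^{2m}}\le(4m/d)^m\le d^{-m/2}.
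\]
So the linear map $T\mapsto F$ has norm at most $d^{-m/8}$ into $L_2(\gamma)$.

Let $\psi_1(u)=\clip(u/\omega)$ and $\psi_2(u)=|\tanh u|$. Both are $1/\omega$-Lipschitz, so each map $T\mapsto\E_\gamma[b\,\psi_i(F)]$ is $(d^{-m/8}/\omega)$-Lipschitz. By Gaussian concentration, both quantities are within $\omega$ of their means, except with probability
\[
4\exp\big(-\omega^4d^{\,m/4}/2\big)\le\exp\big(-d^{\,m/5}\big).
\]
The last inequality uses $m\ge5$ and $d\ge C$. The first mean is $0$ by symmetry. The second is $c_0\E_\gamma b+O(\omega)$, because $F(x)$ has variance $1+O(\omega)$ on the shell. Outside the exceptional set we have $y=\psi_1(F)$ and $y\varphi=\psi_2(F)$. On $\cE$ that set has measure at most $C\omega$, so $b$ is typical. \qed

\end{document}
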